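# Realistic but Wrong: Exact Limits of Generative Restoration with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative restoration models produce convincing images that may contain invented detail. Cohen et al. attributed this to the inherent uncertainty of the inverse problem and showed that perfect perception at least doubles it. Their analysis does not evaluate that uncertainty, and it allows unlimited computation. We address both points for Gaussian linear measurements and arbitrary bounded priors, with no independence, convexity or smoothness assumption. First, we give an asymptotically exact formula for the inherent uncertainty in terms of the prior's denoising errors. Second, we determine the exact minimax performance of algorithms that use a diffusion prior as a black box. At distance $P$ from a realistic image, the best squared error they can guarantee is $U+(\sqrt U-P)_+^2$, where $U$ is an explicit fixed point of the denoising error curve. A constant number of calls to the prior attains this value to any fixed accuracy, and no subexponential number improves on it. The lower bound holds even when the measurements determine the image. Computation alone can therefore force hallucination, and realism then costs exactly a factor of two.

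## 1 Introduction

A widely used approach to image restoration trains a diffusion model once and then calls its denoiser to solve many inverse problems. The results look natural, but some of their content may be absent from the true image.

Cohen, Kligvasser, Rivlin and Freedman [1] studied this effect through the *inherent uncertainty* $N(X|Y)$, the entropy power of the image $X$ given the measurement $Y$. They showed that an estimator with the correct conditional distribution has error entropy power at least $2N(X|Y)$.

Three questions remain. How large is the inherent uncertainty for a complicated high-dimensional prior? Can an efficient algorithm approach the information limit? Does the factor of two survive when outputs need only look natural, which is what no-reference quality metrics test? We answer these questions for Gaussian linear measurements.

1. We express the inherent uncertainty of every bounded prior through its per-image denoising errors (Theorem 1). This extends the replica formula of random linear estimation to arbitrary priors.
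2. We give a restoration algorithm with a state-evolution guarantee for every measurable denoiser, continuous or not (Theorem 2).
3. We determine the minimax distortion-perception function of black-box restorers, with an unconditional exponential lower bound on the number of calls (Theorem 3). For noiseless measurements the lower bound covers every linear operator, including inpainting and super-resolution.
4. Under a scalar condition on the denoising errors, we show that constantly many calls approach the Bayes error, and also perfect perception per pixel in the conditional sense of [1] (Corollary 1).

## 2 Related Work

**Perception tradeoffs.** Blau and Michaeli [2] showed that matching the distribution of natural images costs at most a factor of two in squared error. For the Wasserstein index, Freirich et al. [3] obtained the function $D^*+(P^*-P)_+^2$, where $D^*$ is the Bayes error and $P^*\le\sqrt{D^*}$. We borrow their interpolation between a mean and a realistic output. For log-concave posteriors, the entropic factor of [1] is at most four [4]. None of these results restricts computation.

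**Information in linear measurements.** The replica formula [5] was proved for product priors by Reeves and Pfister [6] and Barbier et al. [7]. Extensions to structured priors were proposed in [8] and proved for multilayer and matrix models [9, 10]. Our proof follows the one-measurement increments of [6] and the adaptive paths of [11], in the Hamilton–Jacobi spirit of [12]. The added step is a partition of the prior that removes all concentration hypotheses. Per-image denoising curves appear in [13].

**Restoration with a denoiser.** Posterior sampling is nearly optimal for compressed sensing with any prior [14]. However, it is intractable for some priors and operators under cryptographic assumptions [15]. Efficient guarantees use additional structure, as in [16, 17].

Approximate message passing (AMP) [18] was combined with general denoisers in [19], where its state evolution was observed empirically. It was proved for uniformly Lipschitz denoisers in [20], a condition that posterior means of general priors can violate badly. AMP is optimal among first-order methods with a bounded number of iterations [21, 22]. Our algorithm uses Gaussian conditioning [23], orthogonalization [22] and held-out measurements [24]. To our knowledge, both the removal of all regularity assumptions and the matching bound for all black-box algorithms are new.

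## 3 Problem Formulation

Write $|x|$ for the Euclidean norm on $\mathbb R^d$ and $\|x\|^2=|x|^2/d$. The image $X$ has an arbitrary law $p$ supported in $\{\|x\|\le1\}$. We observe $Y=(A,y)$, where
$$y=AX+\sigma\sqrt d\,W .$$
The entries of $A\in\mathbb R^{m\times d}$ and $W\in\mathbb R^m$ are independent standard Gaussians, independent of $X$. Limits are taken along sequences of priors with $d\to\infty$ and $m/d\to\delta>0$. "W.h.p." means with probability tending to one.

A diffusion model solves a different problem. Let $\theta_s=sX+B_s$, where $B$ is an independent Brownian motion. The law of $X$ given $\theta_s=\theta$ is
$$p_{\theta,s}(dx)\propto e^{\langle\theta,x\rangle-s|x|^2/2}\,p(dx),$$
and we denote its mean by $\mu(\theta,s)$. A *denoiser* is any measurable map $\mathcal D(\theta,s)$ with values in $\{\|x\|\le1\}$.

**Definition 1.** A *profile* is a continuous function $e:[0,\infty)\to(0,1]$ such that $1/e(s)-s$ is nondecreasing. A denoiser *meets* $e$ if, for every $T$,
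$$\int_0^T\mathbb E\big(\|X-\mathcal D(\theta_s,s)\|^2-e(s)\big)_+\,ds\to0 .\tag{1}$$
The class $\mathcal P(e)$ consists of the sequences of priors for which $\mu$ meets $e$. A sequence *has* profile $e$ if (1) holds for $\mu$ with an absolute value in place of the positive part.

The Bayes denoising error of every prior satisfies this monotonicity condition (Appendix A).

**Definition 2.** The *computational uncertainty* is the per-pixel squared error
$$U_{\rm comp}=\sup\Big\{u\in(0,1]:\ e\Big(\frac{\delta}{\sigma^2+u}\Big)\ge u\Big\},\qquad\sup\emptyset=0 .$$
We call $\delta$ *regular* if a strict inequality gives the same value.

Since $e$ is strictly decreasing, every continuity point of the monotone map $\delta\mapsto U_{\rm comp}$ is regular. All but countably many $\delta$ are therefore regular.

**Definition 3.** A *black-box restorer* knows $Y,\sigma,e$ and has unlimited computing power, but accesses $p$ only through adaptive calls. A call specifies $\theta$ and $s\ge0$. It returns either a fresh sample from $p_{\theta,s}$, or $\mu(\theta,s)$ up to Euclidean error $\tau_d$. Here $\tau_d\le1$ is any fixed sequence of the form $e^{-o(d)}$, and the error may depend on the query and on private randomness.

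**Definition 4.** An output $\hat X$ is *$P$-realistic* if $\|\hat X-X'\|\le P$ w.h.p. for some $X'$ whose law is contiguous to $p$. Contiguity means that $p(B_d)\to0$ implies $\mathbb P(X'\in B_d)\to0$.

Thus a $0$-realistic output passes every no-reference test that true images pass w.h.p.

Our main object is the **black-box distortion-perception function** $D_{\rm bb}(P)$. It is the infimum of all $D$ for which some black-box restorer, making $e^{o(d)}$ calls, is $P$-realistic and satisfies $\|\hat X-X\|^2\le D$ w.h.p. This is required for every sequence in $\mathcal P(e)$ and all admissible answers.

**Example 1.** The uniform law on $\{\|x\|=1\}$ within a subspace of dimension $\alpha d$ has profile $e(s)=\alpha/(\alpha+s)$. For $\sigma=0$ we get $U_{\rm comp}=(1-\delta/\alpha)_+$, the unobserved fraction of the subspace. By Theorem 2, any prior that can be denoised this well can be restored this well.

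## 4 The Limits of Generative Restoration

### 4.1 The Inherent Uncertainty

For each image $x$, let $e_x(s)=\mathbb E\|x-\mu(sx+B_s,s)\|^2$, and define
$$\Psi_x(u,t)=\int_0^{\,t+\delta/(\sigma^2+u)}e_x(s)\,ds+\delta\Big[\log\Big(1+\frac u{\sigma^2}\Big)-\frac u{\sigma^2+u}\Big].$$

**Theorem 1.** *Let $\sigma>0$ and $t\ge0$. Uniformly over all priors supported in $\{\|x\|\le1\}$,*
$$\frac2d\,I(X;Y,\theta_t)=\mathbb E\min_{u\ge0}\Psi_X(u,t)+o(1).$$
*In particular, if $h(X)$ is finite and $N=e^{2h/d}/(2\pi e)$ denotes entropy power, then*
$$N(X|Y)=N(X)\,\exp\Big(-\mathbb E\min_{u\ge0}\Psi_X(u,0)+o(1)\Big).$$

The function $e_x$ is the loss of an ideal diffusion model on the image $x$. The theorem reduces a high-dimensional mutual information to this scalar curve. The minimum lies inside the expectation because different images from one prior may be restored to different accuracies.

### 4.2 Restoration with an Arbitrary Denoiser

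The following algorithm turns the measurements into a noisy copy of the image. Each improvement in the estimate lets it extract a cleaner copy. We write $\Pi_V$ for the orthogonal projection onto $V$ and $\Pi_V^\perp=I-\Pi_V$.

**Algorithm.** Fix a small $\eta>0$. If $\sigma=0$, first add measurement noise so that $\sigma^2=\eta$. Put
$$T=2\delta/\sigma^2,\qquad K=\lceil T/\eta\rceil,\qquad\gamma=\eta/(2K).$$
Draw $\xi$ uniformly from $[0,1]$ and form the grid $\{\gamma(j+\xi):j=0,1,\dots\}$. Set aside $K+1$ batches of $n'=\lfloor\eta m/(K+1)\rfloor$ measurements, and let $(A,y)$ denote the remaining $n$. Start with $V_0=\{0\}$, $\theta^0=0$, $s_0=0$ and $\beta_{-1}=0$. For $k=0,1,\dots$:

1. From the $k$-th batch $(A',y')$, compute
$$\hat x_k=\frac{\Pi_{V_k}A'^{\top}y'}{n'},\qquad\beta_k=\frac{n}{\max\big(|y'|^2/n'-|\hat x_k|^2,\ \sigma^2d\big)} .$$
2. If $\beta_k-\beta_{k-1}<\eta$, set $\kappa=k$ and return $\mathcal D(\theta^\kappa,s_\kappa)$. Otherwise put $a_k=\sqrt{\beta_k-\beta_{k-1}}$.
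3. Orthonormalize $y-A\hat x_k$ against $w_0,\dots,w_{k-1}$ to obtain $w_k$. Set
$$\omega_k=a_k\hat x_k+\Pi_{V_k}^\perp A^\top w_k .$$
4. Let $s_{k+1}$ be the largest grid point not exceeding $s_k+a_k^2/(1+\eta)$. Put $h_k=s_{k+1}-s_k$ and $\lambda_k^2=a_k^2/h_k-1\ge\eta$. With a fresh $g_k'\sim\mathcal N(0,I)$, set
$$\theta^{k+1}=\theta^k+\frac{h_k}{a_k}\,(\omega_k+\lambda_kg_k').$$
5. Let $V_{k+1}$ be the span of $V_k$ and $\mathcal D(\theta^{k+1},s_{k+1})$.

For large $d$ we have $\beta_k\le T$, so $\kappa\le K$ and $s_\kappa\le T$. The algorithm makes a bounded number of calls and uses $O(d^2)$ further operations.

**Theorem 2.** *Let $\sigma\ge0$. Let the possibly random pair $(X,\mathcal D)$ be independent of $(A,W)$, and suppose that $\mathcal D$ meets the profile $e$. For every $\varepsilon>0$ and all sufficiently small $\eta$, the output satisfies*
$$\|\hat X-X\|^2\le U_{\rm comp}+\varepsilon\quad\text{w.h.p.}$$
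*This remains true if the calls have errors as in Definition 3.*

The image may be deterministic, and $\mathcal D$ need not come from any prior. When $\sigma=0$, the error can be made arbitrarily small as soon as $\delta>\sup_s s\,e(s)$.

### 4.3 The Black-Box Distortion-Perception Tradeoff

**Theorem 3.** *Let $e$ be a profile, let $\sigma\ge0$, and let $\delta$ be regular. Then for every $P\ge0$,*
$$\boxed{\,D_{\rm bb}(P)=U_{\rm comp}+\big(\sqrt{U_{\rm comp}}-P\big)_+^2\,}$$
*More precisely, fix $\varepsilon>0$.*

*(a) Some $P$-realistic restorer making a bounded number of calls has error at most this value plus $\varepsilon$, w.h.p., on all of $\mathcal P(e)$.*

*(b) There is $c>0$ such that, for every restorer making at most $e^{cd}$ calls, there are a sequence of priors in $\mathcal P(e)$ and admissible answers with two properties. An estimator that knows $p$ recovers $X$ exactly from $Y$ w.h.p. Yet the restorer satisfies, w.h.p.,*
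$$\|\hat X-X\|^2\ge U_{\rm comp}+\Big(\sqrt{U_{\rm comp}}-\min_{x\in\operatorname{supp}p}\|\hat X-x\|\Big)_+^2-\varepsilon .$$
*For $\sigma=0$, part (b) also holds for any prescribed matrices $A$ of rank $(\delta+o(1))d$.*

In particular, $D_{\rm bb}(0)=2U_{\rm comp}$. The factor of two found in [1] for conditional perception reappears for no-reference realism, with a different cause. In part (b) the measurement loses no information. The true image is hidden among exponentially many others that respond at least as strongly to every query the restorer can form.

Parts (a) and (b) also show that, without noise, Gaussian measurements are minimax optimal among linear designs chosen without knowledge of the prior.

Theorems 1 and 2 together identify a regime in which computation costs nothing. Let $\Psi$ denote $\Psi_x$ with $e$ in place of $e_x$. Let $u_t$ be the computational uncertainty of the profile $e(t+\cdot)$. We say that there is *no gap at $t$* if $u_t$ is the unique minimizer of $\Psi(\cdot,t)$. This holds whenever $u=e(t+\delta/(\sigma^2+u))$ has a unique solution.

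**Corollary 1.** *Let $\sigma>0$, and let the priors have profile $e$.*

*(i) If there is no gap at $0$, then the Bayes error $\mathbb E\|X-\mathbb E[X|Y]\|^2$ tends to $U_{\rm comp}$.*

*(ii) If there is no gap at any $t\ge0$, then for every $\varepsilon>0$ a black-box restorer with a bounded number of calls achieves, for large $d$,*
$$\mathbb E\,D_{\rm KL}\big(p_{X|Y}\,\|\,p_{\hat X|Y}\big)\le\varepsilon d .$$

The Rényi index of order $1/2$ used in [1] is at most this divergence.

## 5 Conclusion

For Gaussian measurements, the denoising errors of a prior govern two limits. The global minimum of $\Psi$ gives the inherent uncertainty. Its largest stationary point gives the error that black-box algorithms can guarantee. Realism doubles the second quantity, even on problems where the image is uniquely determined.

## 6 Limitations

The positive results concern Gaussian measurements and are asymptotic. We report no experiments. Realism is judged from the output alone, with $A$ random, so it does not assert consistency with the measurement.

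Theorem 3 is a worst-case statement over $\mathcal P(e)$. Particular priors may be easier, and algorithms that inspect the weights of a network are not covered. Its upper bounds also bound the error entropy power of [1], but its lower bound concerns squared error only.

## 7 Broader Impact

A measurement that determines the image does not guarantee that a generative restorer will find it. In sensitive applications, the denoising curve of the deployed model is therefore a useful check alongside identifiability.

## References

[1] R. Cohen, I. Kligvasser, E. Rivlin, D. Freedman. Looks too good to be true: an information-theoretic analysis of hallucinations in generative restoration models. NeurIPS, 2024.

[2] Y. Blau, T. Michaeli. The perception-distortion tradeoff. CVPR, 2018.

[3] D. Freirich, T. Michaeli, R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. NeurIPS, 2021.

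[4] C. Pandis. Generalized entropic Rogers–Shephard inequalities. arXiv:2612.43022.

[5] D. Guo, S. Verdú. Randomly spread CDMA: asymptotics via statistical physics. IEEE Trans. Inf. Theory, 2005.

[6] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory, 2019.

[7] J. Barbier, N. Macris, M. Dia, F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. IEEE Trans. Inf. Theory, 2020.

[8] G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. Allerton, 2017.

[9] M. Gabrié et al. Entropy and mutual information in models of deep neural networks. NeurIPS, 2018.

[10] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing. COLT, 2025.

[11] J. Barbier, N. Macris. The adaptive interpolation method. Probab. Theory Relat. Fields, 2019.

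[12] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. Ann. H. Lebesgue, 2021.

[13] X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. ICLR, 2023.

[14] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.

[15] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[16] J. Bruna, J. Han. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS, 2024.

[17] A. Montanari, Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.

[18] D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. PNAS, 2009.

[19] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. IEEE Trans. Inf. Theory, 2016.

[20] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Inf. Inference, 2020.

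[21] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[22] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[23] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[24] R. Ward. Compressed sensing with cross validation. IEEE Trans. Inf. Theory, 2009.

[25] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[26] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[27] D. Tse, S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. IEEE Trans. Inf. Theory, 1999.

## A Preliminaries

We write $O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability. For vectors they refer to the Euclidean norm $|\cdot|$.

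**The Gaussian channel [25, 26].** Suppose we observe $\theta_s$ together with data $O$, where $(X,O)$ is independent of $B$. Let $\mu_s$ and $C_s$ be the posterior mean and covariance. Let $L_s$ be the information density, that is, the logarithm of the posterior-to-prior density ratio evaluated at $X$. Then $\mu_s$ is a martingale, and
$$dL_s=\tfrac12|X-\mu_s|^2ds+\langle X-\mu_s,dB_s\rangle,\qquad\frac d{ds}\mathbb E\operatorname{tr}C_s=-\mathbb E\operatorname{tr}C_s^2.\tag{2}$$
If $X'$ is a conditionally independent posterior sample, it follows that
$$\int_0^\infty\mathbb E\langle X-\mu_s,X'-\mu_s\rangle^2ds=\int_0^\infty\mathbb E\operatorname{tr}C_s^2\,ds\le d.\tag{3}$$
The error $M(s)=\mathbb E\operatorname{tr}C_s/d$ satisfies $M'\le-M^2$, so $1/M(s)-s$ is nondecreasing.

**Gaussian conditioning (Bolthausen's method; see [23]).** Suppose products $Gv$ and $G^\top w$ of a standard Gaussian matrix $G$ are revealed in sequence. Each vector is chosen from earlier answers and independent randomness. Let $L$ and $R$ be the spans of the right and left queries. Given the past, $\Pi_R^\perp G\Pi_L^\perp$ has the law of $\Pi_R^\perp\tilde G\Pi_L^\perp$ for an independent copy $\tilde G$.

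**Gaussian priors [27].** Let $X\sim\mathcal N(0,vI)$. Given $Y$, the vector $X$ is Gaussian with covariance $\Sigma\preceq vI$. By the Marchenko–Pastur law, $\operatorname{tr}\Sigma/d$ tends to the positive solution of
$$\frac1u=\frac1v+\frac\delta{\sigma^2+u}.\tag{4}$$
If $\sigma=0$ and $\delta<1$, this holds for every operator of rank $(\delta+o(1))d$, because $\Sigma=v\Pi_{\ker A}$.

If $\sigma>0$, the information density divided by $d$ converges in probability to $\lim\frac1{2d}\log\det(v\Sigma^{-1})$. The limiting spectrum of $\Sigma$ is not a point mass, so Jensen's inequality shows that this limit strictly exceeds $\frac12\log(v/u)$.

**Spherical caps.** For fixed $\rho\in(0,1)$, a uniform unit vector has inner product at least $\rho$ with a given unit vector with probability $(1-\rho^2)^{d/2}e^{o(d)}$.

## B Proof of Theorem 1

Put $T=t+2+\delta/\sigma^2$. Constants $C$ depend only on $\delta,\sigma,t$, and all $o(1)$ terms are uniform in $p$. Let $O_{k,s}$ consist of $\theta_s$ and the first $k$ measurements, including their rows of $A$. Let $\iota_{k,s}$ be $2/d$ times the information density of $X$ and $O_{k,s}$, and put $j_x(k,s)=\mathbb E[\iota_{k,s}\mid X=x]$. By (2), $j_x(0,s)=\int_0^se_x$.

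**Step 1: partitioning the prior.** Given $X=x$, and using only the first $k$ rows,
$$\tfrac d2\,\iota_{k,s}=-\log\int\exp\Big(-\frac{|Az|^2}{2\sigma^2d}-\frac{\langle W,Az\rangle}{\sigma\sqrt d}-\frac{s|z|^2}2-\langle B_s,z\rangle\Big)p(dx'),\qquad z=x-x'.$$
Since $|z|\le2\sqrt d$, the gradient in $(A,W,B_s/\sqrt s)$ has norm at most $C(\|A\|_{\rm op}+|W|+\sqrt d)$ for $s\le T+1$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\iota_{k,s}\mid X)\le C/d$.

By (2), $j_x$ is $4$-Lipschitz in $s$. The chain rule and convexity of relative entropy give
$$0\le j_x(k+1,s)-j_x(k,s)\le\frac4{\sigma^2d}.$$
Also $j_x(0,0)=0$. Hence, for fixed $\zeta\in(0,1)$, the functions $j_x$ on $\{0,\dots,m\}\times[0,T+1]$ split into at most $Q$ classes of uniform diameter at most $\zeta$. The number $Q$ does not depend on $d$ or $p$. Let $J$ be the class of $X$.

Let $\iota^J$ be the normalized information density for the prior conditioned on $J$. By Bayes' rule,
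$$\iota_{k,s}-\iota^J_{k,s}=\frac2d\log\frac{\mathbb P(J\mid O_{k,s})}{\mathbb P(J)},$$
and this has expected absolute value at most $4(\log Q)/d$. Put $F(k,s)=\mathbb E[\iota^J_{k,s}\mid J]$. We obtain
$$\mathbb E|\iota^J_{k,s}-F(k,s)|\le2\zeta+o(1),\qquad\mathbb E\sup_{s\le T}|F(0,s)-j_X(0,s)|\le\zeta+o(1).\tag{5}$$
The second bound uses equicontinuity in $s$. Moreover, $\mathbb EF(m,t)=\frac2dI(X;Y,\theta_t)+o(1)$.

From now on, all posteriors are also conditioned on $J$. With $\mu_{k,s}$ the posterior mean and $X'$ a posterior sample, define
$$\mathcal E_{k,s}=\|X-\mu_{k,s}\|^2,\qquad M(k,s)=\mathbb E[\mathcal E_{k,s}\mid J]\le1,\qquad R_{k,s}=\frac{\langle X-\mu_{k,s},X'-\mu_{k,s}\rangle}d.$$
By (2), $\partial_sF=M$, and $M$ is continuous and nonincreasing in $s$.

**Step 2: the error concentrates.** Fix $k$ and drop it from the notation. Put $h=\sqrt\zeta$. By (2),
$$\iota^J_{s+h}-\iota^J_s=\int_s^{s+h}\mathcal E_r\,dr$$
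up to a term of $L^2$ norm $O(d^{-1/2})$. For $r\in[s,s+h]$, the martingale property gives
$$\mathbb E|\mathcal E_r-\mathcal E_s|\le4\,\mathbb E\|\mu_r-\mu_s\|\le4\big(\mathbb E[M(s)-M(s+h)]\big)^{1/2}.$$
Together with (5), this places $\mathcal E_s$ within $L^1$ distance
$$4\zeta/h+4\big(\mathbb E[M(s)-M(s+h)]\big)^{1/2}+o(1)$$
of a function of $J$. Its distance from $M(s)$ is at most twice as large. Since $\int_0^T(M(s)-M(s+h))\,ds\le h$, Cauchy–Schwarz and (3) yield, uniformly in $k$,
$$\int_0^T\mathbb E\big(|\mathcal E_{k,s}-M(k,s)|+|R_{k,s}|\big)\,ds\le C\zeta^{1/4}+o(1).\tag{6}$$

**Step 3: one more measurement.** Let $a$ be row $k+1$ of $A$. Let $f$ be the conditional density of $\langle a,X-\mu_{k,s}\rangle/\sqrt d+\sigma W_{k+1}$ given $(a,O_{k,s},J)$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2+M)$. Given $J$, the second moment of $f$ averages to $\sigma^2+M$. Therefore
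$$d\,[F(k+1,s)-F(k,s)]=\log\Big(1+\frac{M(k,s)}{\sigma^2}\Big)-D(k,s),\tag{7}$$
where $D(k,s)=2\,\mathbb E[D_{\rm KL}(f\|\varphi)\mid J]\ge0$.

We bound $D$ through Fourier transforms. Conditionally on $J$, averaging over $a$ gives
$$\mathbb E|\hat f(\omega)-\hat\varphi(\omega)|^2=e^{-\sigma^2\omega^2}\,\mathbb E\Big[e^{-\omega^2\|X-X'\|^2/2}-2e^{-\omega^2(\mathcal E+M)/2}+e^{-\omega^2M}\Big].$$
We have $\|X-X'\|^2/2=(\mathcal E+\mathcal E')/2-R$, where $\mathcal E'$ is the error of $X'$ and has the law of $\mathcal E$. The right side is thus at most $\omega^2e^{-\sigma^2\omega^2}\,\mathbb E(2|\mathcal E-M|+|R|)$. Plancherel's identity gives
$$\mathbb E\int(f-\varphi)^2\le C\,\mathbb E(|\mathcal E-M|+|R|).$$

Fix $L\ge1$ and consider the integrand $f\log(f/\varphi)-f+\varphi$ at a point $z$. For $|z|\le L$ it is at most $(f-\varphi)^2/\varphi$. For $|z|>L$ it is at most $C(1+z^2)f+\varphi$, because $f\le1/\sigma$. The densities $\mathbb Ef$ and $\varphi$ have bounded fourth moments, so
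$$\mathbb ED\le Ce^{CL^2}\,\mathbb E(|\mathcal E-M|+|R|)+C/L^2 .$$
Choose $L$ large and then $\zeta$ small. By (6), the limit superior of
$$\Delta:=\max_{k<m}\int_0^T\mathbb ED(k,s)\,ds$$
can be made arbitrarily small.

**Step 4: solving the recursion.** The convex function $\ell(b)=\sigma^2b-1-\log(\sigma^2b)$ satisfies
$$\log(1+M/\sigma^2)=\min_{0<b\le1/\sigma^2}\{bM+\ell(b)\},$$
with minimizer $b=1/(\sigma^2+M)$. Fix $r\in(0,1)$.

For the upper bound, fix $b$. By (7) and the monotonicity of $M$,
$$F(k+1,s)\le F(k,s+b/d)+\frac{\ell(b)}d+\frac bd\,[M(k,s)-M(k,s+b/d)].$$
The last bracket has integral at most $b/d$ over $s\ge0$. Iterate from $k=m-1$ down to $0$, and average over the starting point $s\in[t,t+r]$. Since $F$ is nondecreasing and $1$-Lipschitz in $s$,
$$F(m,t)\le F(0,t+bm/d)+\tfrac md\,\ell(b)+r+\frac C{rd}.$$

For the lower bound, take $b=1/(\sigma^2+M(k,s))$. By (7) and the concavity of $F$ in $s$,
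$$F(k+1,s)\ge F(k,s+b/d)+\frac{\ell(b)-D(k,s)}d .$$
Iterate again from $s\in[t,t+r]$. All visited points lie in $[0,T]$. Each map $s\mapsto s+1/(d(\sigma^2+M(k,s)))$ is increasing and does not decrease distances. Hence the average over the starting point of each $D$ term is at most $r^{-1}\int_0^TD(k,s)\,ds$. Jensen's inequality for $\ell$ gives
$$F(m,t)+r\ge\min_b\big\{F(0,t+bm/d)+\tfrac md\,\ell(b)\big\}-\frac1{rd}\sum_{k<m}\int_0^TD(k,s)\,ds .$$

The functions $F(0,\cdot)$ and $j_x(0,\cdot)$ have slopes in $[0,4]$, so all minimizers lie in $[1/(\sigma^2+4),1/\sigma^2]$. Replacing $m/d$ by $\delta$ therefore costs $o(1)$. Take expectations, apply (5), and substitute $b=1/(\sigma^2+u)$. The two sides in Theorem 1 then differ by at most $r+\zeta+C\Delta/r+o(1)$. Let $d\to\infty$, then $\zeta\to0$, then $r\to0$.

The formula for $N(X|Y)$ follows from $h(X|Y)=h(X)-I(X;Y)$. ∎

## C Proof of Theorem 2

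Take $\eta$ small enough that $\beta_0>\eta$ w.h.p., so that $\kappa\ge1$ w.h.p. The next lemma replaces any regularity assumption on the denoiser.

**Lemma 1.** *Let $S$ be uniform on $[0,T]$ and independent of everything else. The law of $(X,\mathcal D,\theta^\kappa,s_\kappa)$ is contiguous to that of $(X,\mathcal D,\theta_S,S)$.*

*Proof.* Condition on $X=x$, $\mathcal D$ and $\xi$. All estimates are uniform in these, and concern rounds that are actually executed.

Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$. Put $\bar x=(x,\sigma\sqrt d)$ and $G=[A,W]$, so that $y=G\bar x$. Define
$$r_k=\bar x-\Pi_{V_k}x,\qquad L_k=V_k\oplus\operatorname{span}(r_k),\qquad R_k=\operatorname{span}(w_0,\dots,w_{k-1}).$$
The spaces $L_k$ increase with $k$, and $\sigma^2d\le|r_k|^2\le(1+\sigma^2)d$.

Batch $k$ is independent of $V_k$ and has a number of rows proportional to $d$, while $\dim V_k\le K$. Chebyshev's inequality gives
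$$\hat x_k=\Pi_{V_k}x+O_{\mathbb P}(1),\qquad\beta_k=n/|r_k|^2+O_{\mathbb P}(d^{-1/2}).\tag{8}$$
In round $k$ we first reveal $G$ on $L_k$. This determines $w_k$, since $y-A\hat x_k=G(\bar x-\hat x_k)$. (If orthogonalization gives zero, take any unit vector orthogonal to $R_k$.) We then reveal $G^\top w_k$. Gaussian conditioning applies to this sequence of queries.

*The signal amplitude.* Put $f_0=r_0$, and for $k\ge1$ put
$$f_k=r_k-\frac{|r_k|^2}{|r_{k-1}|^2}\,r_{k-1}.$$
Since $\langle r_k,r_{k-1}\rangle=|r_k|^2$, the vector $f_k$ is orthogonal to $L_{k-1}$. With the convention $1/|r_{-1}|^2=0$, equation (8) gives
$$\frac{n|f_k|^2}{|r_k|^4}=\frac n{|r_k|^2}-\frac n{|r_{k-1}|^2}=a_k^2+O_{\mathbb P}(d^{-1/2}).$$
By Gaussian conditioning, $z_k=\Pi_{R_k}^\perp Gf_k$ has norm $|f_k|(\sqrt n+O_{\mathbb P}(1))$.

For $k\ge1$, the previous residual $G(\bar x-\hat x_{k-1})$ lies in $R_k$. By (8) and $\|G\|_{\rm op}=O_{\mathbb P}(\sqrt d)$, it follows that $\Pi_{R_k}^\perp Gr_{k-1}=O_{\mathbb P}(\sqrt d)$. Hence, for every $k$, both $\Pi_{R_k}^\perp Gr_k$ and $\Pi_{R_k}^\perp G(\bar x-\hat x_k)$ equal $z_k+O_{\mathbb P}(\sqrt d)$. The vector $w_k$ is the normalization of the latter. Using $a_k^2\ge\eta$, we get
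$$\frac{\langle w_k,Gr_k\rangle}{|r_k|^2}=\frac{|z_k|+O_{\mathbb P}(\sqrt d)}{|r_k|^2}=a_k+O_{\mathbb P}(d^{-1/2}).\tag{9}$$

*The noise.* Since $w_k\perp R_k$, Gaussian conditioning also gives
$$\Pi_{V_k}^\perp G^\top w_k=\frac{\langle w_k,Gr_k\rangle}{|r_k|^2}\,r_k+\Pi_{L_k}^\perp\bar g_k,$$
where $\bar g_k\sim\mathcal N(0,I_{d+1})$ is independent of the past. Its component in $L_k$ is supplied by auxiliary randomness, and is $O_{\mathbb P}(1)$ because $L_k$ has bounded dimension. Drop the last coordinate and use (8) and (9):
$$\omega_k=a_kx+g_k+\Delta_k,\qquad\Delta_k=O_{\mathbb P}(1).$$
Here $g_k\sim\mathcal N(0,I_d)$ is independent of the past, and $\Delta_k$ is determined before $g_k'$ is drawn.

*Removing $\Delta_k$.* Define
$$\Lambda=\prod_{k<\kappa}\exp\Big(-\frac{\langle\Delta_k,g_k'\rangle}{\lambda_k}-\frac{|\Delta_k|^2}{2\lambda_k^2}\Big).$$
There are at most $K$ factors, each of conditional mean one, so $\mathbb Q=\Lambda\,\mathbb P$ is a probability measure. Under $\mathbb Q$, the vectors $g_k$ and $g_k'+\Delta_k/\lambda_k$ are independent standard Gaussians given the past. Since $1+\lambda_k^2=a_k^2/h_k$, the increment $\theta^{k+1}-\theta^k$ has conditional law $\mathcal N(h_kx,h_kI)$. The step length $h_k$ is determined beforehand.

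Fix a grid point $s$ and a measurable set $E$. Put $H(\theta,r)=\mathbb P(\theta+(s-r)x+B_{s-r}\in E)$ for $r\le s$, and $H(\theta,r)=0$ for $r>s$. Then $H(\theta^k,s_k)$, stopped at $\kappa$, is a $\mathbb Q$-supermartingale. Therefore
$$\mathbb Q(s_\kappa=s,\ \theta^\kappa\in E)\le H(0,0)=\mathbb P(sx+B_s\in E).$$
Sum over the grid and average over $\xi$, $X$ and $\mathcal D$. For every event $E$ concerning the quadruple,
$$\mathbb Q\big(\kappa\ge1,\ (X,\mathcal D,\theta^\kappa,s_\kappa)\in E\big)\le\frac T\gamma\,\mathbb P\big((X,\mathcal D,\theta_S,S)\in E\big).$$

Finally, $\lambda_k^2\ge\eta$ implies $\log\Lambda=O_{\mathbb P}(1)$. Every event satisfies $\mathbb P(\cdot)\le\mathbb P(\Lambda<1/L)+L\,\mathbb Q(\cdot)$ for all $L>0$. Contiguity follows. ∎

**Completion of the proof.** Put $u=e(s_\kappa)$. By (1) and Lemma 1,
$$\|X-\mathcal D(\theta^\kappa,s_\kappa)\|^2\le u+o_{\mathbb P}(1).$$
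The denoiser output lies in $V_\kappa$, so (8) gives $\beta_\kappa\ge(1-\eta)\delta/(\sigma^2+u)-o_{\mathbb P}(1)$. Step 4 and the stopping rule give
$$s_\kappa\ge\frac{\beta_{\kappa-1}}{1+\eta}-K\gamma\ge\frac{\beta_\kappa}{1+\eta}-2\eta .$$
Since $e$ is decreasing, w.h.p.
$$u\le e\bigg(\Big(\frac{(1-2\eta)\delta}{\sigma^2+u}-3\eta\Big)_+\bigg).\tag{10}$$

On $[U_{\rm comp}+\varepsilon/2,1]$, the continuous function $u-e(\delta/(\sigma^2+u))$ has a positive minimum. For small $\eta$, inequality (10) therefore forces
$$e(s_\kappa)\le U_{\rm comp}+\varepsilon/2\quad\text{w.h.p.}\tag{11}$$
The same compactness argument covers $\sigma=0$, where (10) holds with $\eta$ in place of $\sigma^2$.

Errors in the calls do not affect Lemma 1, which allows $V_{k+1}$ to depend arbitrarily on the past and on private randomness. They change the remaining bounds by $o(1)$. ∎

## D Proof of Theorem 3

### Part (a)

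Run the algorithm with $\mathcal D=\mu$, and call its output $\hat\mu$. Draw $X'\sim p_{\theta^\kappa,s_\kappa}$ and return
$$\hat X=\hat\mu+\Big(1-\frac P{\|X'-\hat\mu\|}\Big)_+(X'-\hat\mu).$$
Then $\|\hat X-X'\|\le P$.

Contiguity is preserved when both laws in Lemma 1 are extended by the same sampling step. Under the reference law, $X$ and $X'$ are conditionally independent posterior samples, and $X'\sim p$. The actual $X'$ is therefore contiguous to $p$, so $\hat X$ is $P$-realistic.

By (1), (3) and contiguity, both $\|X-\hat\mu\|^2$ and $\|X'-\hat\mu\|^2$ are at most $e(s_\kappa)+o_{\mathbb P}(1)$, and $\langle X-\hat\mu,X'-\hat\mu\rangle=o_{\mathbb P}(d)$. Hence
$$\|\hat X-X\|^2\le e(s_\kappa)+\big(\sqrt{e(s_\kappa)}-P\big)_+^2+o_{\mathbb P}(1).$$
Now apply (11) with a smaller $\varepsilon$. ∎

### Part (b)

If $U_{\rm comp}=0$, a point mass suffices. Assume that $U_{\rm comp}>0$.

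**The prior.** By regularity, choose $u>0$ arbitrarily close to $U_{\rm comp}$ with $e(s_0)>u$, where $s_0=\delta/(\sigma^2+u)$. Define $v$ by $1/v=1/u-s_0$. Then (4) holds, and
$$1/v>1/e(s_0)-s_0\ge1 .$$
For $s_1>s_0$ sufficiently close to $s_0$, we still have $1/v\ge1/e(s_1)-s_1$. The monotonicity in Definition 1 gives
$$\frac v{1+sv}\le e(s)\qquad(0\le s\le s_1).\tag{12}$$
Put $\rho_i^2=s_iv/(1+s_iv)$ for $i=0,1$, so that $u=v(1-\rho_0^2)$.

Let $N=\lceil(1+s_1v)^{d/2}\rceil$. Draw $x_1,\dots,x_N$ independently from $\mathcal N(0,vI)$ conditioned on $\big||x|^2-vd\big|\le d^{2/3}$. Let $p$ be uniform on these points. Since $v<1$, it is supported in $\{\|x\|\le1\}$ for large $d$.

All probabilities below include the choice of the points. By symmetry we may take $X=x_1$. At a total variation cost of $o(1)$, we treat $X$ as an unconditioned Gaussian vector.

**The image is recoverable.** We use Shannon's threshold decoder. For a given channel, let $L(x)$ be the information density under the Gaussian prior, evaluated at a candidate $x$. For $j\ge2$, Markov's inequality gives $\mathbb P(L(x_j)>a)\le2e^{-a}$. So if $L(X)/d$ converges to a value above $\frac12\log(1+s_1v)$, thresholding identifies $X$ w.h.p.

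For $\sigma>0$, this applies to $Y$ when $s_1$ is close to $s_0$, by Appendix A and the identity $v/u=1+s_0v$. For $\sigma=0$, the vectors $Ax_j$ are almost surely distinct.

**The prior meets the profile.** For $s>s_1$, the same decoder recovers $X$ from $\theta_s$, so the Bayes denoising error tends to zero.

For $s\le s_1$, compare $\mu_s$ with $\nu_s=v\theta_s/(1+sv)$. We have $\|X-\nu_s\|^2\to v/(1+sv)$ in probability, and
$$|X-\mu_s|^2\le|X-\nu_s|^2-2\langle X-\mu_s,\mu_s-\nu_s\rangle .$$
Given $p$ and $\theta_s$, the inner product has second moment at most $(\operatorname{tr}C_s^2)^{1/2}|\mu_s-\nu_s|^2$. By (3), it is $o_{\mathbb P}(d)$ when $s$ is uniform on $[0,s_1]$. Since $\|X-\mu_s\|\le2$, inequality (12) yields (1), averaged over the choice of $p$.

**Every query favors other images.** Fix $\rho_0<\rho'<\rho''<\rho_1$. We claim that, for some $c_0>0$, the following holds w.h.p. For every unit vector $h$, at least $e^{2c_0d}$ indices $j\ge2$ satisfy
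$$\langle h,x_j\rangle\ge\rho'\sqrt{vd},\qquad|x_j|^2\le vd-\tfrac12d^{2/3}.\tag{13}$$

To see this, fix $h$ and count the points that satisfy the norm condition and have cosine at least $\rho''$ with $h$. Norm and direction are independent, and the norm condition has probability $e^{-o(d)}$. The count is therefore binomial with mean
$$\Big(\frac{1-\rho''^2}{1-\rho_1^2}\Big)^{d/2}e^{o(d)},$$
which is exponentially large. It falls below half its mean with doubly exponentially small probability. A union bound over a net of mesh $(\rho''-\rho')/2$ and size $e^{O(d)}$ proves the claim.

**The restorer never finds $X$.** First consider a restorer that makes at most $e^{c_0d}$ calls, all of them for samples. Run it on the true $Y$, but answer its calls using the uniform prior on $x_2,\dots,x_N$. In this *decoy run*, the queries and the output are conditionally independent of $X$ given $Y$.

Let $\nu$ be the posterior mean of $X$ given $Y$ under the Gaussian prior. By Appendix A, in probability,
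$$\|X-\nu\|^2\to u,\qquad\|\nu\|^2\to v-u=v\rho_0^2 .$$
Let $h$ be the direction of a decoy query $\theta$, chosen arbitrarily if $\theta=0$. Conditionally on $Y$ and the decoy run, $\langle h,X-\nu\rangle$ is a centered Gaussian with variance at most $v$. After decreasing $c_0$, a union bound shows that w.h.p. every decoy query satisfies $\langle h,X\rangle\le\rho'\sqrt{vd}$. Also $|X|^2\ge vd-\frac12d^{2/3}$ w.h.p.

On these events, each point in (13) has at least the weight of $X$ under $p_{\theta,s}$, for every decoy query $(\theta,s)$. Thus $p_{\theta,s}(\{X\})\le e^{-2c_0d}$. Conditioned on not returning $X$, the true oracle is exactly the decoy oracle. The two runs can therefore be coupled to agree except with probability $e^{-c_0d}+o(1)$.

Now allow calls for means, and put $c=c_0/6$. Answer each such call by averaging $\lceil e^{4cd}\rceil$ samples. If this average is farther than $e^{-cd}$ from the true mean, return the true mean instead. These answers are admissible for large $d$. By Chebyshev's inequality, the exception occurs in any of the $e^{cd}$ calls with total probability at most $de^{-cd}$. Fewer than $e^{c_0d}$ samples are used, so the coupling still applies.

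**The error.** In the decoy run, conditional independence gives $\langle X-\nu,\hat X-\nu\rangle=|\hat X-\nu|\,O_{\mathbb P}(1)$. Therefore
$$\|\hat X-X\|^2\ge u+\big(\|\hat X-\nu\|-o_{\mathbb P}(1)\big)_+^2-o_{\mathbb P}(1).\tag{14}$$

The vector $\nu$ is independent of $x_2,\dots,x_N$. By the cap estimate and a union bound, its cosine with each of them is at most $\rho_1+o_{\mathbb P}(1)$, uniformly in $j$. Since also $\|X-\nu\|^2\to u$,
$$\min_{1\le j\le N}\|x_j-\nu\|^2\ge u-2v\rho_0(\rho_1-\rho_0)-o_{\mathbb P}(1).$$
By the triangle inequality,
$$\|\hat X-\nu\|\ge\min_j\|x_j-\nu\|-\min_j\|\hat X-x_j\| .$$
Insert these bounds in (14). Taking $u$ close to $U_{\rm comp}$, and then $s_1$ close to $s_0$, gives the stated inequality for the decoy run. The coupling transfers it to the true run.

All failure probabilities, and the integrals in (1), tend to zero on average over $p$. Markov's inequality and a diagonal choice over $T$ give a deterministic sequence of priors with all the required properties. For $\sigma=0$, the argument used only the rank of $A$.

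Finally, a $P$-realistic output lies within $P$ of $\operatorname{supp}p$ w.h.p. Parts (a) and (b) therefore give the formula for $D_{\rm bb}$. ∎

## E Proof of Corollary 1

Put $\Gamma(t)=\min_u\Psi(u,t)$. Since the priors have profile $e$, Theorem 1 gives $\frac2dI(X;Y,\theta_t)\to\Gamma(t)$, and $\Gamma$ is concave by (2).

Every minimizer of $\Psi(\cdot,t)$ is positive and satisfies $u=e(t+\delta/(\sigma^2+u))$. If there is no gap at $t$, the envelope theorem gives $\Gamma'(t)=u_t$, with a right derivative at $t=0$.

*(i)* By (2), for every $h>0$ the Bayes error is at least $\frac2{dh}I(X;\theta_h\mid Y)$. This tends to $(\Gamma(h)-\Gamma(0))/h$. Letting $h\to0$ gives the lower bound $u_0=U_{\rm comp}$. Theorem 2 gives the matching upper bound, since its output is bounded.

*(ii)* We use the diffusion construction of [17]. Given the side information $\theta_t$, the denoiser $(\theta,s)\mapsto\mu(\theta_t+\theta,t+s)$ meets $e(t+\cdot)$. For any $\varepsilon'>0$, Theorem 2 supplies an estimator $\hat\mu_t(Y,\theta_t)$ with
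$$\mathbb E\|X-\hat\mu_t\|^2\le u_t+\varepsilon'+o(1).$$

Fix a step $h$ and a horizon $t_*$ that is a multiple of $h$. Starting from $\hat\theta_0=0$, generate
$$\hat\theta_{t+h}=\hat\theta_t+h\,\hat\mu_t(Y,\hat\theta_t)+\mathcal N(0,hI),$$
and return a sample from $p_{\hat\theta_{t_*},t_*}$.

Compare this process with $(\theta_h,\theta_{2h},\dots,\theta_{t_*},X)$, conditionally on $Y$ and on the private randomness of the estimators. In the chain rule for relative entropy, the step at time $t$ contributes
$$\tfrac h2\,\mathbb E|X-\hat\mu_t|^2-I(X;\theta_{t+h}\mid Y,\theta_t).$$
The final draw contributes $I(X;Y\mid\theta_{t_*})$. This is at most $m/(2\sigma^2t_*)$, because the estimator $\theta_{t_*}/t_*$ has per-pixel error $1/t_*$.

The function $u_t=\Gamma'(t)$ is nonincreasing and at most one. Data processing now gives
$$\limsup_d\frac2d\,\mathbb E\,D_{\rm KL}\big(p_{X|Y}\|p_{\hat X|Y}\big)\le\sum_{0\le j<t_*/h}h\,(u_{jh}+\varepsilon')-\int_0^{t_*}u_t\,dt+\frac\delta{\sigma^2t_*}\le h+t_*\varepsilon'+\frac\delta{\sigma^2t_*}.$$
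Choose $t_*$ large, and then $h$ and $\varepsilon'$ small. The number of calls does not depend on $d$. ∎
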